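# On Shrinking for Cycle Problems: A Short Exchange Proof of the Rules C1, C2 and C3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobeaga, Merino and Lozano extended the Padberg–Rinaldi shrinking rules from the Travelling Salesperson Problem to cycle problems. Their theorem concerns a point that satisfies the degree, logical and bound constraints but lies outside the cycle polytope. It states that the point stays outside when certain sets of two or three vertices are shrunk. We give a short, self-contained proof, based on one pigeonhole argument and an exchange of two edges. The proof needs no description of small polytopes and no formula for the coefficients of a convex combination. It also shows that the hypothesis on the value of the vertex outside the set can be dropped.

**Keywords:** cycle polytope, branch-and-cut, safe shrinking

## 1 Introduction

Branch-and-Cut algorithms for the Travelling Salesperson Problem (TSP) usually shrink the support graph of a fractional solution before searching it for violated inequalities. A shrinking is safe if some valid inequality is still violated afterwards. Padberg and Rinaldi (1990) gave safe rules for the TSP polytope.

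In cycle problems, such as the Orienteering Problem, a solution may skip vertices. Kobeaga, Merino and Lozano (2021), hereafter KML, extended the rules to this setting under the names C1, C2 and C3. The first two are used in the Branch-and-Cut algorithm of Kobeaga et al. (2020). The safety of the three rules, Theorem 3.6 of KML, is the subject of this paper. We do not treat their rules and algorithms specific to subcycle elimination.

The only earlier proof that we know for the cycle polytope is that of KML, who follow the strategy of Padberg and Rinaldi. It writes two different shrunk vectors as convex combinations of cycles and patches the combinations together with product weights. The second combination comes from the linear description of the TSP polytope on at most five vertices (Grötschel and Padberg, 1979). Further lemmas transfer that description to the lower cycle polytope and exclude cycles lying inside the set to be shrunk.

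Our aim is to prove the theorem from the first combination alone. We undo the shrinking in an arbitrary way, so that each cycle through the shrunk vertex becomes a walk. The only thing that can go wrong is that the two ends of a walk coincide, and an exchange of two edges repairs this.

Both tools are classical. Passing from a convex combination to a list with repetitions is familiar from the proof of the perfect matching polytope theorem in Schrijver (2003, Section 25.1). The exchange is a degree-preserving switch of the kind used in the study of degree sequences, see Hakimi (1962). Our contribution is the observation that they suffice to prove the shrinking rules.

Section 2 fixes the notation, and Section 3 proves the theorem and the safety of consecutive shrinkings. Section 4, which the proof does not use, discusses the hypotheses and larger sets.

## 2 The Cycle Polytope

We use the notation of KML. Let $G=(V,E)$ be a finite simple graph. For $Q,R\subset V$, let $(Q:R)$ be the set of edges with one end in $Q$ and the other in $R$. Put $\delta(Q)=(Q:V-Q)$ and $E(Q)=(Q:Q)$. We write $v$ for $\{v\}$ and $x(T)$ for $\sum_{e\in T}x_e$.

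Cycles are simple and have at least three edges. A cycle $\tau$ has a characteristic vector $(y,x)^\tau\in\mathbb R^V\times\mathbb R^E$, in which $y$ marks its vertices and $x$ its edges. The *cycle polytope* $P_C^G$ is the convex hull of these vectors.

The points to be separated in KML belong to the relaxation $P_A^G$, defined by the degree equations, the logical constraints and the bounds:

$$
x(\delta(v))=2y_v,\qquad 0\le x_e\le y_v,\qquad 0\le y_v\le 1\qquad (v\in V,\ e\in\delta(v)).
$$

In a convex combination, an edge of value zero lies on no cycle with positive coefficient. Adding such edges therefore does not affect membership in the cycle polytope, and we take all graphs to be complete.

## 3 Shrinking for the Cycle Polytope

Shrinking a set $S\subset V$ replaces it by one new vertex $s$, giving a graph $G[S]$. The shrunk vector $(y[S],x[S])$ agrees with $(y,x)$ on $V-S$ and $E(V-S)$, and

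$$
y[S](s)=\tfrac12\,x(\delta(S)),\qquad x[S]([s,u])=x(S:u)\quad(u\in V-S).
$$

**Definition 3.1.** For a vector $(y,x)\notin P_C^G$, shrinking $S$ is *safe* if $(y[S],x[S])\notin P_C^{G[S]}$.

**Theorem 3.2 (Rules C1, C2 and C3).** *Let $(y,x)\notin P_C^G$. Suppose that a set $S\subset V$ with $2\le|S|\le3$, a vertex $t\in V-S$ and a number $0<c\le1$ satisfy:*

- *(i) $y_v=c$ for all $v\in S$;*
- *(ii) $x(E(S))=c\,(|S|-1)$;*
- *(iii) $x(t:S)=c$;*
- *(A) $x\ge0$, $\;x(\delta(v))=2y_v$ for all $v\in S$, and $x_e\le c$ for all $e\in E(S)$.*

*Then shrinking $S$ is safe.*

Given (i), condition (A) holds automatically for every point of $P_A^G$. So the theorem contains Theorem 3.6 of KML, which also requires $y_t=c$.

*Proof.* We prove the contrapositive. Suppose that $(y[S],x[S])$ is a convex combination of cycles $\tau$ of $G[S]$ with coefficients $\lambda_\tau$. We show that $(y,x)\in P_C^G$.

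Summing the degree equations over $S$ gives

$$
x(\delta(S))=2c|S|-2x(E(S))=2c,\qquad\text{so}\qquad y[S](s)=c. \tag{1}
$$

The degree equation at a single vertex $v\in S$ gives

$$
x(v:V-S)=2c-x(E(S))+x(E(S-v))=
\begin{cases}
c&\text{if }|S|=2,\\
x(E(S-v))\le c&\text{if }|S|=3.
\end{cases} \tag{2}
$$

For fixed $S$ and $t$, our assumptions on $(y,x,c,\lambda)$ form a finite system of linear equations and inequalities with rational coefficients. The rational solutions of such a system are dense among all its solutions, and $P_C^G$ is closed. So we may assume that $(y,x,c,\lambda)$ is rational. Let $N$ be a common denominator and put $k=Nc$. Taking $N\lambda_\tau$ copies of each $\tau$ gives a list of $N$ cycles with average $(y[S],x[S])$.

**Step 1: undo the shrinking.** By (1), exactly $k$ cycles of the list visit $s$. By (iii), exactly $k$ use the edge $[s,t]$. Hence every listed cycle through $s$ has the form $s,t,\dots,s$.

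For each $u\in V-S$, including $t$, the edge $[s,u]$ occurs $\sum_{v\in S}Nx_{[v,u]}$ times in the list. Replace these occurrences, in any order, by $Nx_{[v,u]}$ copies of $[v,u]$ for each $v\in S$. The $k$ cycles through $s$ become walks

$$
a,\,t,\,\dots,\,b\qquad(a,b\in S)
$$

whose inner vertices are distinct and lie outside $S$. The other $N-k$ cycles are unchanged. In the whole list, every vertex $u\notin S$ now occurs $Ny_u$ times, and every edge $e\notin E(S)$ occurs $Nx_e$ times.

**Step 2: make the ends distinct.** Of the $2k$ ends of the walks, exactly $Nx(v:V-S)$ are at $v\in S$. By (2), this number is at most $k$.

Suppose that some walk has both ends at $v$. The other $k-1$ walks have at most $k-2$ ends at $v$, so one of them has ends $a,b\ne v$. Both walks have $t$ as their second vertex, so we can exchange their first edges:

$$
\begin{matrix}v,\,t,\,\dots,\,v\\ a,\,t,\,\dots,\,b\end{matrix}
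\qquad\longrightarrow\qquad
\begin{matrix}a,\,t,\,\dots,\,v\\ v,\,t,\,\dots,\,b.\end{matrix}
$$

Neither new walk is closed, and all the counts above are preserved. Each exchange lowers the number of closed walks, so after finitely many exchanges all $k$ walks are paths.

**Step 3: close the paths.** Join the two ends of each path directly if $|S|=2$, and through the third vertex of $S$ if $|S|=3$. The list now consists of $N$ cycles of $G$, and each $v\in S$ lies on $k=Ny_v$ of them.

It remains to count the edges of $E(S)$. If $|S|=2$, the single edge is used $k=Nx(E(S))$ times. If $|S|=3$, the edge joining the two vertices of $S-v$ is used exactly when $v$ is an end of the path being closed. By (2), this happens $Nx(v:V-S)=Nx(E(S-v))$ times.

Thus $(y,x)$ is the average of the $N$ cycles, and it belongs to $P_C^G$. ∎

A shrunk vector can leave the relaxation $P_A$. Since Theorem 3.2 asks only for (A), the rules can still be iterated. This recovers Theorem 3.9 of KML.

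**Corollary 3.3.** *Start from $(y,x)\in P_A^G-P_C^G$ and repeatedly shrink a set of two or three vertices that satisfies (i)–(iii) for the current vector, for some $t$ and $c$. Then every one of these shrinkings is safe.*

*Proof.* Consider the following properties: $x\ge0$, all degree equations hold, and $x_{[u,v]}\le\max\{y_u,y_v\}$ for every edge. They hold at the start, and together with (i) they imply (A). The first two survive a shrinking by the definition of the shrunk vector.

For the third, only the edges at $s$ need checking. The edge $[s,t]$ has value $c$, and by (1) the others have total value $c$. So each has value at most $c=y[S](s)$. Theorem 3.2 therefore applies at every step. ∎

## 4 Discussion

### 4.1 The Hypotheses

Dropping the condition $y_t=c$ makes the rules apply to more sets. Suppose that the support graph of a point of $P_A^G-P_C^G$ contains a path $t,u,v,w$ whose three edges have value $\frac12$, with $y_u=y_v=\frac12$ and $y_t=y_w=1$. Then $S=\{u,v\}$ is covered by Theorem 3.2, but not by the original rules C1–C3.

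The printed statement of Theorem 3.6 in KML does not repeat the assumption $(y,x)\in P_A^G$, although its proof relies on it. Some such assumption is necessary. The following examples show that no part of (A) can be omitted, and neither can the bound $|S|\le3$. In each of them $V=S\cup\{t,w\}$, $c=1$, $y\equiv1$ and $x_{tw}=1$. The other edges not listed have value zero.

| Omitted hypothesis | $S$ | Edge values |
|---|---|---|
| $x\ge0$ | $\{1,2\}$ | $x_{12}=1,\ x_{1t}=x_{2w}=2,\ x_{1w}=x_{2t}=-1$ |
| degree equations on $S$ | $\{1,2\}$ | $x_{12}=x_{1t}=x_{1w}=1$ |
| $x_e\le c$ on $E(S)$ | $\{1,2,3\}$ | $x_{12}=2,\ x_{3t}=x_{3w}=1$ |
| at most three vertices | $\{1,2,3,4\}$ | $x_{13}=x_{24}=1$, and $\frac12$ on the triangles $\{t,1,2\}$ and $\{w,3,4\}$ |

In all four cases (i)–(iii) hold, and the shrunk vector is that of the triangle $s,t,w$. The first three vectors are outside $P_A^G$, hence outside $P_C^G$. The fourth is the well-known fractional prism of the TSP. It is outside $P_C^G$ because every cycle in a convex combination would have to cross $\delta(\{t,1,2\})$ exactly three times.

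### 4.2 Larger Sets

Lemma 3.3 of KML allows any $|S|\ge2$, but assumes that a second convex combination is given. We did not need it. For completeness, we derive it from Step 1. The argument is their patching written with lists, and we claim no new idea in it.

Assume $x\ge0$, the degree equations, (i)–(iii) and $y_t=c$, and put $W=V-S-t$. Assume also that $(y[W],x[W])$ is a convex combination of the zero vector and of cycles not contained in $S$. The claim is that $(y[S],x[S])\in P_C^{G[S]}$ implies $(y,x)\in P_C^G$.

Include the coefficients of the second combination in the reduction to rational data. This gives a second list of cycles, with sum $N(y[W],x[W])$. Apply Step 1 to the first list; neither that step nor (1) depends on the size of $S$.

Let $z$ be the vertex replacing $W$. Since $x(t:W)=x(S:W)=c$, the vertices $t,z$ and the edge $[t,z]$ all have value $c$. Every cycle of the second list visits $t$ or $z$, and hence uses $[t,z]$. So there are exactly $k$ of these cycles, and by (i) each visits all of $S$.

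Deleting $z$ from them leaves $k$ paths that start at $t$ and cover $S$, of which $Nx(v:W)$ end at each $v\in S$. Deleting the first vertex of each walk of Step 1 leaves $k$ paths from $t$ through $W$ to $S$, with the same number ending at each $v$. Pair the two families by their last vertex and take the union of each pair. The second list supplies the correct counts on $E(S\cup t)$, and the first on all other edges. These $k$ cycles and the $N-k$ unchanged ones have average $(y,x)$.

## 5 Conclusions and Future Work

The safety of the rules C1, C2 and C3 rests on two facts. All cycles through the shrunk vertex share the neighbour $t$, and no vertex of $S$ carries more than half of $x(\delta(S))$. The resulting exchange argument replaces Lemmas 3.2–3.5 of KML and the description of the small TSP polytopes in the proof of their theorem.

We have not run experiments. It remains to be measured how much further the support graphs arising in Branch-and-Cut shrink once the test $y_t=c$ is removed.
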